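# Where Classical Sample Reuse Ends: A Quartic Quantum Speedup for Sparse SDPs with Quadratically Coupled Blocks at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandão, Dalzell, Gilyén and Vasconcelos recently solved sparse, bounded-radius semidefinite programs (SDPs) with $m$ constraints and dimension $n$ in classical time $\widetilde O(m+n)$ at fixed accuracy. This removed an apparent quartic quantum speedup attributed to the Quantum OR lemma. We determine how far their dequantization extends when the variable consists of $K$ unit-trace blocks, each of dimension $n$, and each constraint may include a sparse convex polynomial of degree $d$ in the diagonal entries. We work in the sparse oracle model, with degree, sparsity and a small additive accuracy held fixed.

For $d=1$, the classical bound $\widetilde O(m+n)$ survives for every $K$. For $d=2$, where the program is still an SDP, the quantum complexity is $\widetilde\Theta(\sqrt m+\sqrt n)$ and the randomized complexity is $\widetilde\Theta(\min\{mn,\ m+n\sqrt K+\sqrt{mnK}\})$. At $m=n$ and $K=n^2$ this is an unconditional quartic separation. For $d\ge3$ and $K\ge Cm^5$, with $C$ an absolute constant, the complexities are $\widetilde\Theta(\sqrt{mn})$ and $\widetilde\Theta(mn)$, so the speedup is again quadratic. With many blocks, the Quantum OR lemma therefore gives an advantage beyond Grover search at degree two and at no other degree.

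## 1 Introduction

Multiplicative-weights SDP solvers alternate between preparing a Gibbs state of dimension $n$ and searching $m$ constraints for one that the state violates. Done naively, the two costs multiply. This gives $\widetilde O(mn)$ classically [AK16] and $\widetilde O(\sqrt{mn})$ with Grover search [BS17]. The Quantum OR lemma lets a few copies of the state serve all constraints, which lowers the quantum cost to $\widetilde O(\sqrt m+\sqrt n)$ [BKL+19, AG19].

Brandão, Dalzell, Gilyén and Vasconcelos [BDGV26] found a classical form of this reuse, with cost $\widetilde O(m+n)$. They concluded that, for sparse SDPs, the Quantum OR lemma adds nothing to Grover's quadratic advantage. They do not claim that the lemma can be dequantized in general.

We study programs made of many small SDPs that interact. Let $\mathcal S_n$ be the set of $n\times n$ density matrices. The variable is $X=(X_1,\dots,X_K)\in\mathcal S_n^K$, and $u(X)\in[0,1]^{K\times n}$ lists its diagonal entries. A *coupled program* asks for

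$$
\operatorname{val}=\min_{X\in\mathcal S_n^K}\ \max_{j\in[m]}\ g_j(X),
\qquad
g_j(X)=\frac1K\sum_{i=1}^K\operatorname{Tr}(A_{j,i}X_i)+\frac1K\,\phi_j\bigl(u(X)\bigr)-b_j .
\tag{1}
$$

The matrices $A_{j,i}$ are $s$-row-sparse with norm at most one. Each $\phi_j$ is a convex polynomial of degree at most $d$ with bounded coefficients. In it, every variable occurs in at most $s$ monomials and every block interacts with at most $s$ blocks (Definition 2.1). *Solving* the program means estimating $\operatorname{val}$ to additive error $\varepsilon$ with probability at least $2/3$.

For $K=d=1$, this is the normalized feasibility game of [BDGV26], up to sign and scaling. For $d=2$, a Schur complement turns (1) into an ordinary SDP. Throughout, $s$, $d$ and $\varepsilon$ are constants, and tildes hide factors polylogarithmic in $m$, $n$ and $K$.

Our first question is whether classical reuse keeps pace with quantum reuse in this class.

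> *If a quantum solver can turn the product of preparation cost and search cost into a sum, can a classical solver do so too?*

It cannot. At degree two the quantum cost stays $\widetilde O(\sqrt m+\sqrt n)$, while every classical algorithm needs $\widetilde\Omega(mn)$ queries once there are enough blocks. This leads to a second question.

> *Does quantum reuse have a limit of its own?*

It does, one degree higher. With cubic couplings and enough blocks, the Grover bound $\widetilde O(\sqrt{mn})$ is optimal.

### 1.1 Comparison with Prior Works

| Degree | Blocks | Randomized | Quantum | Source |
|---|---|---|---|---|
| $1$ | $K=1$ | $m+n$ | $\sqrt m+\sqrt n$ | [BS17, BKL+19, AG19, BDGV26] |
| $1$ | any $K$ | $m+n$ | $\sqrt m+\sqrt n$ | Theorem 1.2 |
| $2$ | any $K$ | $\min\{mn,\ m+n\sqrt K+\sqrt{mnK}\}$ | $\sqrt m+\sqrt n$ | Theorem 1.1 |
| $2$ | $K\ge m\min\{m,n\}$ | $mn$ | $\sqrt m+\sqrt n$ | Theorem 1.1 |
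| $\ge3$ | $K\ge Cm^5$ | $mn$ | $\sqrt{mn}$ | Theorem 1.2 |

*Table 1. Complexity of solving (1) at fixed sparsity and small fixed accuracy. Every entry is tight up to polylogarithmic factors.*

The previous lower bounds at constant accuracy, $\Omega(m+n)$ and $\Omega(\sqrt m+\sqrt n)$, come from unstructured search [BS17] and are additive. Classical reuse is also available for the second-order cone programs studied in [FDM25]. We know of no earlier proof that the Quantum OR lemma [HLM17] gives a super-quadratic speedup for an optimization problem.

Quartic speedups for planted inference [Has20, SOKB25] are measured against the best known classical algorithms. Unconditional separations are known for specially constructed problems, exponential for promise problems [AA15] and nearly quartic for total functions [OAI26]. Our separation is the tight worst-case gap for a class of convex programs, and it falls back to quadratic if either $m$ or $n$ is held constant.

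Several ingredients are borrowed.

- Our quadratic instance adapts Hidden Matching from one-way communication [BJK04, GKK+07]. Our cubic instance adapts its hypergraph version [VY11].
- Belovs and Rosmanis [BR18] showed that passing from pairs to triples makes hidden shift hard for quantum algorithms. Their bound is $\Omega(m^{1/6})$ in the number $m$ of candidate shifts. They also use the orthogonality of characters that meet each triple at most once. We need $\Omega(\sqrt m)$, which we obtain for a different family of matchings.
- The closure in Section 6 is inspired by closures on expanders in proof complexity [AR03].
- Simulating a bounded number of local rounds by recursion is the idea of Parnas and Ron [PR07]. Birthday sampling for quadratic forms appears in [AA15].

### 1.2 Main Result 1: A Quartic Speedup at Degree Two

Write

$$
\mathsf C(m,n,K)=\min\bigl\{mn,\ m+n\sqrt K+\sqrt{mnK}\bigr\}.
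$$

**Theorem 1.1 (Quadratic couplings).** *Fix $s\ge6$ and $0<\varepsilon\le1/200$. Solving coupled programs of degree two has quantum complexity $\widetilde\Theta(\sqrt m+\sqrt n)$ and randomized complexity $\widetilde\Theta(\mathsf C(m,n,K))$. The upper bounds count time, and the lower bounds count queries.*

For $m=n$ and $K=n^\kappa$, the classical cost is the quantum cost raised to the power $2+\min\{\kappa,2\}$, up to logarithms. Any polynomial number of blocks therefore gives a super-quadratic speedup.

**Why classical reuse fails.** One constraint forces the solution to encode a sign vector $x$. Each sign is the answer to a separate search problem of size $\Theta(n)$. Each remaining constraint compares signs along its own random matching. A small set of signs contains matched pairs for few constraints, so a classical algorithm has to solve new search problems for most constraints.

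**Why quantum reuse survives.** One Grover search, run in superposition over the blocks, prepares a state proportional to $\sum_a x_a|a\rangle$. Every sparse quadratic form in $x$ is an observable on this one state.

The work in the upper bound lies in making this succeed for arbitrary instances. Matrix multiplicative weights takes $\Theta(\log n)$ rounds, and if blocks interacted in every round, one block could depend on polynomially many others. We let blocks interact only a constant number of times. We also define the iterates as the *means* of a recursive sampler, since means are exactly what uncomputation turns into amplitudes.

### 1.3 Main Result 2: Quadratic Speedups at Every Other Degree

**Theorem 1.2 (Other degrees).** *Fix $s\ge6$, $0<\varepsilon\le1/200$ and $d$.*

1. *If $d=1$, then for every $K$ the randomized complexity is $\widetilde\Theta(m+n)$ and the quantum complexity is $\widetilde\Theta(\sqrt m+\sqrt n)$.*
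2. *If $d\ge3$ and $K\ge Cm^5$ for an absolute constant $C$, they are $\widetilde\Theta(mn)$ and $\widetilde\Theta(\sqrt{mn})$.*

The main step is a quantum lower bound. We fix $m$ partitions of the coordinates of $x$ into triples. We show that $\Omega(\sqrt m)$ queries to $x$ are needed to detect a partition on which every triple has product $1$, even though the partitions are known in advance.

### 1.4 Discussion

Our results do not conflict with [BDGV26]. Here $n$ is the dimension of one block, the total dimension is $Kn$, and $\mathsf C(m,n,K)=O(m+Kn)$. Classical reuse works when one can afford to write down a vector of the full dimension. At degree two, quantum reuse pays for only one block.

There are three limitations. The constants in our upper bounds are exponential in $\operatorname{poly}(s,d,1/\varepsilon)$, so we make no claim of practical advantage. The nonlinear couplings read only diagonal entries. The threshold $Cm^5$ has not been optimized.

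**Remaining Paper Organization.** Section 2 fixes the model. Sections 3 and 4 prove the upper bounds (Theorem 3.1). Sections 5 and 6 prove the lower bounds (Theorems 5.1 and 6.1). Together these give Theorems 1.1 and 1.2.

## 2 Preliminaries

### 2.1 Coupled Programs and the Oracle Model

We assume $n\ge2$ and write $\Omega_H=e^{-H}/\operatorname{Tr}(e^{-H})$.

**Definition 2.1.** A coupled program of degree $d$ and sparsity $s$ is an instance of (1) with the following properties.

1. Each $A_{j,i}$ is Hermitian and $s$-row-sparse, $\|A_{j,i}\|\le1$, and $|b_j|\le1$.
2. Each $\phi_j$ is convex on $[0,1]^{K\times n}$. Its monomials have degree between $2$ and $d$ and coefficients in $[-1,1]$. In particular, $\phi_j=0$ when $d=1$.
3. Each variable $u_{i,c}$ occurs in at most $s$ monomials of $\phi_j$. The set $N_j(i)$, consisting of block $i$ and the blocks that share a monomial of $\phi_j$ with it, has size at most $s$.

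A query returns a row of some $A_{j,i}$, a number $b_j$, a set $N_j(i)$, or the monomials of $\phi_j$ that contain a given variable, with their coefficients. Since $s$ is constant, the matrix queries are equivalent to those of [BDGV26]. Quantum algorithms may query in superposition. Arithmetic, and rotations controlled by computed numbers, are treated as exact.

### 2.2 Decoupled Evaluation

Set

$$
\mathcal B=\{v\in\mathbb R^n_{\ge0}:\|v\|_1\le1\},\qquad L=ds^2 .
$$

Order the factors of each monomial. Let $\phi_{j,i}$ be the sum of the monomials of $\phi_j$ whose first factor lies in block $i$, so that $\phi_j=\sum_i\phi_{j,i}$. Let $\nabla_i\phi_j$ be the gradient with respect to block $i$, expanded by the product rule.

The *decoupled evaluation* of either expression at $V^{(1)},\dots,V^{(d)}\in\mathcal B^K$ reads the $\ell$-th factor of every term from $V^{(\ell)}$. It uses only the blocks in $N_j(i)$.

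**Lemma 2.2.** *Every decoupled evaluation satisfies $|\phi_{j,i}|\le s$ and $\|\nabla_i\phi_j\|_1\le L$. If the $V^{(\ell)}$ are independent with common mean $v$, the evaluations have means $\phi_{j,i}(v)$ and $\nabla_i\phi_j(v)$. If every block of every $V^{(\ell)}$ has $O(1)$ nonzero entries, then only $O(1)$ terms are nonzero, and $O(1)$ queries find them.*

*Proof.* Every term has at least one factor, and its magnitude is at most the value of its first factor. A variable is the first factor of at most $s$ terms of $\phi_{j,i}$ and at most $sd$ terms of $\nabla_i\phi_j$. These first factors lie in one block and in at most $s$ blocks, respectively. The values within a block sum to at most one, which gives both bounds. The same count gives the last claim. The means are correct because the factors of each term are independent. ∎

Taking all $V^{(\ell)}$ equal shows that, for $v,v'\in\mathcal B^K$,

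$$
|\phi_j(v)|\le sK,\qquad |\phi_j(v)-\phi_j(v')|\le L\sum_i\|v_i-v_i'\|_2 .
\tag{2}
$$

### 2.3 Known Results

In Facts 2.3 and 2.4, $H=\sum_{\ell=1}^N y_\ell B_\ell$ with $\|y\|_1\le Y$. The $B_\ell$ are Hermitian $s$-row-sparse $n\times n$ matrices of norm at most one.

**Fact 2.3** ([BDGV26, Theorem 5.1]). *Given $M$ Hermitian $s$-row-sparse observables of norm at most one, a randomized algorithm estimates all their expectations in $\Omega_H$ to error $\zeta$, with probability $1-\delta$. Its time is $\widetilde O\bigl(s\zeta^{-2}(nN\sqrt{1+Y}+M)\bigr)$, where the tilde also hides logarithms of $1/\zeta$ and $1/\delta$.*

**Fact 2.4** ([AGGW20]; [AG19, Sections 1.4 and 3.2]). *A quantum circuit with $\sqrt n\cdot\operatorname{poly}(N,Y,s,1/\zeta,\log n)$ queries and gates prepares a state within trace norm $\zeta$ of $\Omega_H$. Also, let $O$ be Hermitian and $s$-row-sparse with entries of modulus at most one. A Hadamard test on its sparse block-encoding turns one copy of a state $\rho$ into a sign with mean $\operatorname{Tr}(O\rho)/s$. For constant $s$, the test uses $O(1)$ queries and polylogarithmically many gates.*

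**Fact 2.5** (Two-Phase Quantum Search [AG19, Section 3.1]). *Suppose a circuit, given $j\in[m]$ and a state $\rho$, accepts with probability $p_j$. There is an algorithm that, with probability $1-\delta$, either returns $j$ with $p_j\ge1/3$ or correctly reports that all $p_j<2/3$. It uses $\operatorname{polylog}(m/\delta)$ copies of $\rho$, and $\sqrt m\operatorname{polylog}(m/\delta)$ calls to the circuit, calls to its inverse and further gates.*

This is the search form of the Fast Quantum OR lemma.

**Fact 2.6** (Regret bounds [AK16, Zin03]).

1. *Let $G_1,\dots,G_T$ be Hermitian with $\|G_t\|\le\omega$, let $0<\eta\le1/\omega$, and put $H_t=\eta\sum_{\tau<t}G_\tau$. Then $\sum_t\operatorname{Tr}[G_t(\Omega_{H_t}-X)]\le(\ln n)/\eta+\eta\omega^2T$ for all $X\in\mathcal S_n$.*
2. *Let $\mathcal K$ be a closed convex subset of the Euclidean ball of radius $\varrho$, with $0\in\mathcal K$. Let $\|\gamma_r\|_2\le\omega$ for $r\le R$. Put $y_1=0$ and $y_{r+1}=\operatorname{proj}_{\mathcal K}(y_r-\eta\gamma_r)$, where $\eta=\varrho/(\omega\sqrt R)$. Then $\sum_{r\le R}\langle\gamma_r,y_r-y\rangle\le\varrho\omega\sqrt R$ for all $y\in\mathcal K$.*

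**Fact 2.7** ([LMR+11]; [Kim13, Lemmas 2 and 6]). *For partial Boolean functions $f$ and $f'$, bounded-error quantum query complexity satisfies $\mathsf Q(f\circ f')=\Omega(\mathsf Q(f)\,\mathsf Q(f'))$.*

## 3 Solving Coupled Programs with a Recursive Sampler

**Theorem 3.1 (Upper bounds).** *Fix $s$, $d$ and $\varepsilon\in(0,1)$. Coupled programs can be solved within the following times.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Randomized | $\widetilde O(m+n)$ | $\widetilde O(\mathsf C(m,n,K))$ | $\widetilde O(mn)$ |
| Quantum | $\widetilde O(\sqrt m+\sqrt n)$ | $\widetilde O(\sqrt m+\sqrt n)$ | $\widetilde O(\sqrt{mn})$ |

*The algorithms also return $O(\log n)$ constraint indices that determine a point $\overline X$ with $\max_jg_j(\overline X)\le\operatorname{val}+\varepsilon$.*

This section reduces the theorem to $O(\log n)$ constraint searches, and Section 4 implements them.

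### 3.1 The Algorithm

Set $\alpha=\varepsilon/6$, $\beta=\alpha/(4L)$, and

$$
R=\Bigl\lceil\frac{16L^2}{\alpha^2}\Bigr\rceil,\quad
T=\Bigl\lceil\frac{36L^2\ln n}{\alpha^2}\Bigr\rceil,\quad
\eta=\frac{\alpha}{18L^2},\quad
\eta_V=\frac1{3L\sqrt R},\quad
\eta_\Lambda=\frac L{\sqrt R}.
$$

The algorithm has $R=O(1)$ epochs of $T$ rounds each. It chooses an index $j_{r,t}\in[m]$ in round $t$ of epoch $r$.

Each block carries a proxy $V\in\mathcal B$ for its diagonal, and the couplings act on the proxies. A multiplier $\Lambda$ pushes the proxy and the true diagonal together. It lies in the Euclidean ball $\mathcal L\subset\mathbb R^n$ of radius $2L$. Define

$$
\Omega_i^{r,t}(\Lambda)=\Omega_H,\qquad H=\eta\sum_{\tau<t}\bigl(A_{j_{r,\tau},i}+\operatorname{Diag}\Lambda\bigr).
$$

Facts 2.3 and 2.4 apply to this $H$ with $N,Y=O(\log n)$.

**Lemma 3.2 (Sparse estimate of a diagonal).** *Let $\Omega=\Omega_i^{r,t}(\Lambda)$. In classical time $\widetilde O(n)$ or quantum time $\widetilde O(\sqrt n)$, one can draw $U\in\mathcal B$ with $O(1)$ nonzero entries and $\|\mathbb EU-\operatorname{diag}\Omega\|_2\le\beta$.*

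*Proof.* The quantum procedure prepares $\Omega$ to trace norm $\beta$, measures it in the standard basis, and returns the basis vector observed.

The classical procedure applies Fact 2.3 to the $n$ coordinate projectors, with error $\zeta=\beta^2/20$ and failure probability $\beta/4$. It keeps the $\lceil1/\zeta\rceil$ largest estimates, zeroes the rest, and projects onto $\mathcal B$.

Suppose the estimates are accurate. If any entry is dropped, then some kept entry has true value at most $\zeta$, so every dropped entry has true value at most $3\zeta$. The squared error is therefore at most $3\zeta+\lceil1/\zeta\rceil\zeta^2\le5\zeta=\beta^2/4$. Projection onto $\mathcal B$ has the form $y\mapsto(y-\tau\mathbf 1)_+$ with $\tau\ge0$, and it enlarges neither the error nor the support. The failure event adds at most $\beta/2$ to the bias. ∎

> **Algorithm 1: The recursive sampler.** $\mathsf{Sample}(1,i)$ returns $(0,0)$. For $r\ge1$, $\mathsf{Sample}(r+1,i)$ runs as follows, with fresh randomness in every call.
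>
> 1. Let $(V,\Lambda)\gets\mathsf{Sample}(r,i)$. Draw $t\in[T]$ uniformly and put $j=j_{r,t}$.
> 2. Call $\mathsf{Sample}(r,i')$ $d$ times for each $i'\in N_j(i)$. Let $G$ be the decoupled evaluation of $\nabla_i\phi_j$ at the proxies returned.
> 3. Draw $U$ by applying Lemma 3.2 to $\Omega_i^{r,t}(\Lambda)$.
> 4. Return $\bigl(\operatorname{proj}_{\mathcal B}(V-\eta_V(G-\Lambda)),\ \operatorname{proj}_{\mathcal L}(\Lambda+\eta_\Lambda(U-V))\bigr)$.

The recursion has constant depth and branching at most $1+sd$. By induction and Lemma 2.2, all its vectors have $O(1)$ nonzero entries. One call thus takes classical time $\widetilde O(n)$ or quantum time $\widetilde O(\sqrt n)$.

For a fixed list of indices, let $(V_i^r,\Lambda_i^r)$ be the output of $\mathsf{Sample}(r,i)$. Define

$$
v_i^r=\mathbb E\,V_i^r,\qquad X_i^{r,t}=\mathbb E\,\Omega_i^{r,t}(\Lambda_i^r),\qquad
h_j^{r,t}=\frac1K\sum_i\operatorname{Tr}(A_{j,i}X_i^{r,t})+\frac{\phi_j(v^r)}K-b_j .
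\tag{3}
$$

These quantities are deterministic functions of the indices chosen before round $(r,t)$. The algorithm never stores them.

> **Algorithm 2: The solver.** For $r=1,\dots,R$ and, within each epoch, $t=1,\dots,T$, find an index $j_{r,t}$ and a number $\mu_{r,t}$ such that
> $$h^{r,t}_{j_{r,t}}\ge\max_jh_j^{r,t}-\alpha,\qquad\bigl|\mu_{r,t}-\max_jh_j^{r,t}\bigr|\le\alpha.\tag{4}$$
> Return the indices and the average of the $\mu_{r,t}$.

### 3.2 Convergence

We write $\operatorname{avg}$ for the uniform average over $(r,t)$.

**Lemma 3.3.** *If (4) holds in every round, then the output is within $\varepsilon$ of $\operatorname{val}$. Moreover, $\overline X=\operatorname{avg}X^{r,t}$ satisfies $\max_jg_j(\overline X)\le\operatorname{val}+\varepsilon$.*

*Proof.* Fix the list of indices. Let $X^\star$ be optimal, and put $u^\star=u(X^\star)$ and $\bar v=\operatorname{avg}v^r$.

**One block.** Fix $i$ and consider a call to $\mathsf{Sample}(R+1,i)$. Following the recursive calls in step 1 gives a sequence $(V^r,\Lambda^r,G^r,U^r)_{r\le R}$. Put $\Omega^{r,t}=\Omega_i^{r,t}(\Lambda^r)$ and $W^r=\frac1T\sum_t\operatorname{diag}\Omega^{r,t}$. For every outcome of the sampler and every $\lambda\in\mathcal L$,

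$$
\begin{aligned}
\operatorname{avg}\Bigl(\operatorname{Tr}\bigl[A_{j_{r,t},i}(\Omega^{r,t}-X_i^\star)\bigr]+\langle\Lambda^r,W^r-u_i^\star\rangle\Bigr)&\le\alpha,\\
\operatorname{avg}\,\langle G^r-\Lambda^r,\ V^r-u_i^\star\rangle&\le\alpha,\\
\operatorname{avg}\,\langle\lambda-\Lambda^r,\ U^r-V^r\rangle&\le\alpha .
\end{aligned}
$$

The first line is Fact 2.6(1), applied in each epoch with $\omega=3L$. The other two are Fact 2.6(2) with $(\varrho,\omega)=(1,3L)$ and $(2L,2)$.

Conditionally on $(V^r,\Lambda^r)$, the mean of $G^r$ is the deterministic vector $\frac1T\sum_t\nabla_i\phi_{j_{r,t}}(v^r)$, and the mean of $U^r$ is within $\beta$ of $W^r$. Take expectations, and replace $U^r$ by $W^r$ at a cost of $4L\beta=\alpha$. When the three lines are added, all terms containing $\Lambda^r$ cancel. Choose $\lambda$ of norm $2L$ in the direction of $u_i(\overline X)-\bar v_i$. This gives

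$$
\operatorname{avg}\Bigl(\operatorname{Tr}\bigl[A_{j_{r,t},i}(X_i^{r,t}-X_i^\star)\bigr]+\langle\nabla_i\phi_{j_{r,t}}(v^r),v_i^r-u_i^\star\rangle\Bigr)+2L\|u_i(\overline X)-\bar v_i\|_2\le4\alpha .
$$

**All blocks.** Put $D=\frac1K\sum_i\|u_i(\overline X)-\bar v_i\|_2$ and $\bar h=\operatorname{avg}\max_jh_j^{r,t}$. Average the last inequality over $i$. Convexity gives $\langle\nabla\phi_j(v^r),v^r-u^\star\rangle\ge\phi_j(v^r)-\phi_j(u^\star)$. Using $g_j(X^\star)\le\operatorname{val}$ and (4), we obtain

$$
\bar h+2LD\le\operatorname{val}+5\alpha .
$$

In the other direction, (2) and Jensen's inequality give $g_j(\overline X)\le\operatorname{avg}h_j^{r,t}+LD$ for every $j$. Hence

$$
\operatorname{val}\le\max_jg_j(\overline X)\le\bar h+LD\le\operatorname{val}+5\alpha-LD .
$$

It follows that $LD\le5\alpha$ and $|\bar h-\operatorname{val}|\le5\alpha$. The output is within $\alpha$ of $\bar h$. ∎

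## 4 Classical and Quantum Constraint Search

Fix a round and drop the superscripts in (3). We must achieve (4) with failure probability at most $1/(3RT)$. By (2), $|h_j|\le s+2$.

When $d\le2$, write $\phi_j(u)=u^\top Q_ju$ with $Q_j$ symmetric. This matrix is $s$-row-sparse with entries in $[-1,1]$.

### 4.1 Classical Search

**Lemma 4.1.** *A randomized algorithm performs the search in time $\widetilde O(m+n)$ if $d=1$, in time $\widetilde O(\mathsf C(m,n,K))$ if $d=2$, and in time $\widetilde O(mn)$ for any $d$.*

*Proof.* It suffices to estimate every $h_j$ within $\alpha/2$. We describe a trial that gives, for all $j$ at once, estimates with bias at most $\alpha/8$ and variance $O(1)$. A median of means over $O(\log(mRT))$ trials then suffices.

**The linear part.** Draw a uniform block $i$ and obtain $\Lambda$ from $\mathsf{Sample}(r,i)$. Apply Fact 2.3 to $\Omega_i^{r,t}(\Lambda)$ and the observables $A_{1,i},\dots,A_{m,i}$, with error $\alpha/16$ and failure probability $\alpha/32$. Clip the results to $[-1,1]$. The bias is at most $\alpha/8$ and the time is $\widetilde O(m+n)$. This settles $d=1$.

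**Couplings of any degree.** For each $j$, draw a uniform block $i$ and compute a decoupled evaluation of $\phi_{j,i}$ from fresh samples. By Lemma 2.2, it is bounded by $s$ and has mean $\phi_j(v)/K$. The total time is $\widetilde O(mn)$.

**Quadratic couplings.** For $d=2$ there is a second estimator. Put

$$
\ell=\bigl\lceil\sqrt{K\min\{1,n/m\}}\bigr\rceil,\qquad k=\bigl\lceil\sqrt{K\max\{1,m/n\}}\bigr\rceil,
$$

so that $\ell k\ge K$. Draw uniform blocks $i_1,\dots,i_\ell$ and $i'_1,\dots,i'_k$, and sample proxies $V_p$ and $V'_q$ for them, all independently. Writing $Q_j[i,i']$ for an $n\times n$ block of $Q_j$, set

$$
Z_j=\frac1{\ell k}\sum_{p,q}K\,V_p^\top Q_j[i_p,i'_q]\,V'_q .
$$

Each summand has mean $\phi_j(v)/K$ and magnitude at most $K\cdot\mathbf 1[i'_q\in N_j(i_p)]$. Its second moment is thus at most $sK$. Its conditional mean, given either of its two samples, has magnitude at most $s$. Summands that share no sample are independent. Therefore

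$$
\operatorname{Var}Z_j\le\frac{s^2}\ell+\frac{s^2}k+\frac{sK}{\ell k}=O(1).
$$

Store the entries of the $V'_q$ in a dictionary indexed by variables, adding entries that have the same index. Each $Z_j$ then takes time $\widetilde O(\ell)$. The total time is $\widetilde O((\ell+k)n+m\ell)=\widetilde O(m+n\sqrt K+\sqrt{mnK})$. We use the cheaper of the two estimators. ∎

### 4.2 Quantum Search

**Lemma 4.2.** *A quantum algorithm performs the search in time $\widetilde O(\sqrt m+\sqrt n)$ if $d\le2$, and in time $\widetilde O(\sqrt{mn})$ for any $d$.*

*Proof.* First let $d\le2$. We prepare two states that do not depend on $j$, each in time $\widetilde O(\sqrt n)$.

**A state for the linear part.** Draw a uniform $i$, sample $\Lambda$, and prepare $\Omega_i^{r,t}(\Lambda)$ by Fact 2.4. We obtain a state $\rho_1$ within trace norm $\alpha/16$ of $\frac1K\sum_i|i\rangle\langle i|\otimes X_i$. On this state, the sparse observable $\bigoplus_iA_{j,i}$ has expectation within $\alpha/16$ of the linear part of $h_j$.

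**A state for the couplings.** Pad the quantum sampler to a fixed size and defer its measurements. This gives a unitary $S$ on a workspace, controlled by $i$. Apply $S$ to the uniform superposition over $i$. Controlled on the sparse description of its output $V$, prepare

$$
\sum_{c=1}^nV_c|c\rangle+\sqrt{1-\|V\|_2^2}\,|{\perp}\rangle
$$

in a new register. Then apply $S^{-1}$. The amplitude on block $i$, workspace $0$ and coordinate $c$ is

$$
K^{-1/2}\sum_V\Pr[V_i^r=V]\,V_c=K^{-1/2}\,v_{i,c}.
$$

Set a flag qubit if the workspace is $0$ and the coordinate is not $\perp$, and discard the workspace. The resulting state $\rho_2$ has $O(\log(Kn))$ qubits. The observable that equals $Q_j$ on the flagged subspace and zero elsewhere has expectation exactly $\phi_j(v)/K$ in $\rho_2$.

**The search.** Let $\rho$ consist of a sufficiently large constant number of copies of $\rho_1\otimes\rho_2$. By Fact 2.4, a circuit of size $\widetilde O(1)$ takes $j$ and $\rho$ and estimates $h_j$ within $\alpha/8$ with probability at least $0.9$. Given a threshold $\theta$, let it accept when the estimate is at least $\theta$, and apply Fact 2.5. Any index returned has $h_j\ge\theta-\alpha/8$. Some index is returned whenever $\max_jh_j\ge\theta+\alpha/8$.

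Run this for the $O(1)$ multiples $\theta$ of $\alpha/2$ in $[-s-3,s+3]$. The largest threshold that returns an index, together with that index, satisfies (4). We prepare $\widetilde O(1)$ states and run $\widetilde O(\sqrt m)$ tests, for total time $\widetilde O(\sqrt m+\sqrt n)$.

For general $d$, we use the same search with no input state. The test for $j$ prepares its own copies of $\rho_1$ and computes its own decoupled evaluations of $\phi_{j,i}$. Each test then costs $\widetilde O(\sqrt n)$. ∎

*Proof of Theorem 3.1.* Algorithm 2 makes $RT=O(\log n)$ searches. With probability at least $2/3$ they all succeed, and Lemma 3.3 applies. Lemmas 4.1 and 4.2 give the running times. ∎

## 5 The Classical Lower Bound

**Theorem 5.1.** *Let $s\ge6$ and $\varepsilon\le1/200$.*

1. *For all $d$ and $K$, solving coupled programs takes $\Omega(m+n)$ randomized queries and $\Omega(\sqrt m+\sqrt n)$ quantum queries.*
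2. *For $d\ge2$, it takes $\Omega\bigl(\mathsf C(m,n,K)/\log(2mK)\bigr)$ randomized queries.*

*Both statements hold even if all $A_{j,i}$ are diagonal.*

Part 1 is the reduction from search used in [BS17]. With all other data zero, $b_j=-z_j$ gives $\operatorname{val}=\mathrm{OR}(z)$ for $z\in\{0,1\}^m$. Similarly, $A_{j,i}=-\operatorname{Diag}z$ for all $j,i$ gives $\operatorname{val}=-\mathrm{OR}(z)$ for $z\in\{0,1\}^n$.

Part 1 implies part 2 when $m=O(1)$ or $K=O(\log 2m)$. We may therefore assume that $m$ and $K/\log m$ exceed large constants.

In this section and the next, we number the constraints $0,\dots,m$, which affects only constant factors. We also take $K=2P$ with $6\mid P$. For other $K\ge120$, use the largest multiple $K'\le K$ of $12$, add blocks with zero data, and scale each $b_j$ by $K'/K\ge0.9$. This scales the value by the same factor. Our instances will separate value $0$ from value at least $1/72$. Since $0.9/72>2\varepsilon$, a solver still distinguishes the two cases.

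### 5.1 Encoding Expensive Signs

Label the blocks $(a,+)$ and $(a,-)$ for $a\in[P]$. The hidden data are signs $x\in\{\pm1\}^P$ and positions $c_a\in\{2,\dots,n\}$.

Constraint $0$ has $\phi_0=0$ and $b_0=-1/2$. Its matrices are $\operatorname{Diag}(0,1,\dots,1)$, except that entry $c_a$ of block $(a,-x_a)$ is $-1$. Define

$$
\sigma_a=u_{(a,+),1}-u_{(a,-),1}\in[-1,1].
$$

Each constraint $j\ge1$ has $A_{j,i}=0$ and $\phi_j(u)=F_j(\sigma)$. The partial derivatives of $F_j$ will be bounded by $2$ in magnitude on $[-1,1]^P$.

**Lemma 5.2.** *Let $\Delta=\max_{j\ge1}\bigl(F_j(x)/K-b_j\bigr)$. If $\Delta\le0$, then $\operatorname{val}=0$. Otherwise, $\operatorname{val}\ge\Delta/3$.*

*Proof.* In constraint $0$, block $(a,x_a)$ contributes $1-u_{(a,x_a),1}$ to the sum of traces. Block $(a,-x_a)$ contributes at least $u_{(a,-x_a),1}-1$. Their total is at least $-x_a\sigma_a=|\sigma_a-x_a|-1$. Hence

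$$
g_0(X)\ge\|\sigma-x\|_1/K\ge0 .
$$

Placing block $(a,x_a)$ on coordinate $1$ and block $(a,-x_a)$ on coordinate $c_a$ gives $g_0=0$ and $\sigma=x$. This proves the first claim.

For the second, take $j$ attaining $\Delta$. The derivative bound gives $g_j(X)\ge\Delta-2g_0(X)$ for every $X$. So one of $g_0(X)$ and $g_j(X)$ is at least $\Delta/3$. ∎

### 5.2 The Hard Distributions

Let $M_1,\dots,M_m$ be perfect matchings of $[P]$, with a sign $w_{j,e}$ on each edge $e\in M_j$. Set

$$
F_j(\sigma)=\frac12\sum_{e=\{a,a'\}\in M_j}(\sigma_a+w_{j,e}\,\sigma_{a'})^2,\qquad b_j=\frac38 .
$$

This satisfies Definition 2.1 with $d=2$ and $s=4$. Call an edge *satisfied* if $w_{j,e}=x_ax_{a'}$. Then $F_j(x)/K$ is half the fraction of satisfied edges in $M_j$.

Draw the matchings, the signs $x_a$, the positions $c_a$ and an index $J\in[m]$ independently and uniformly. The two distributions differ only in the edge signs.

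- Under $\mathcal D_0$, all edge signs are independent and uniform. By Hoeffding's inequality and Lemma 5.2, $\operatorname{val}=0$ except with probability at most $me^{-P/16}\le0.01$.
- Under $\mathcal D_1$, all edges of $M_J$ are satisfied, and the other signs are independent and uniform. Here $\Delta=1/8$, so $\operatorname{val}\ge1/24$.

Every input query can be answered by one query of the following two kinds.

- A *probe* $(a,c)$ reveals whether $c=c_a$. If so, it also reveals $x_a$, and $a$ becomes *resolved*.
- An *edge query* $(j,a)$ reveals the edge of $M_j$ at $a$, with its sign.

Call $j$ *exposed* if, at the end of the run, some revealed edge of $M_j$ has both endpoints resolved.

**Lemma 5.3.** *For any algorithm, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $\Pr_{\mathcal D_0}[J\text{ is exposed}]$.*

*Proof.* Fix the algorithm's coins, the matchings, the positions and $J$. The run becomes a decision tree on the signs $x_a$ and $w_{j,e}$. Under $\mathcal D_0$ these signs are uniform. Under $\mathcal D_1$ they are uniform subject to the equations $x_ax_{a'}w_{J,\{a,a'\}}=1$, which involve disjoint triples.

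A leaf at which $J$ is not exposed fixes at most two signs of each triple. It therefore has the same probability under both distributions. The other leaves have the same total probability under both, and that total bounds the difference. ∎

### 5.3 Few Constraints Are Exposed

**Lemma 5.4.** *There is a constant $c_0>0$ with the following property. Let $m\ge300$, and suppose an algorithm makes at most*

$$
q\le\frac{c_0}{\ln P}\min\bigl\{mn,\ \max\{n\sqrt P,\sqrt{mnP}\}\bigr\}
$$

*queries. Under $\mathcal D_0$, with probability at least $0.9$, at most $m/20$ constraints are exposed.*

*Proof.* We first bound the number of resolved indices. We then show that no set of that size exposes many constraints.

**Resolved indices.** Consider a probe to an unresolved index that has received fewer than $(n-1)/2$ earlier probes. It succeeds with conditional probability at most $2/(n-1)$. At most $2q/(n-1)$ indices receive $(n-1)/2$ or more probes. So the expected number of resolved indices is at most $4q/(n-1)\le8q/n$. With probability at least $0.95$, their number is at most $k=\lfloor160q/n\rfloor$.

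For small $c_0$, the number of sets $S\subseteq[P]$ with $|S|\le k$ is at most $e^{2k\ln P}\le e^{m/100}$. For each fixed such set we define a count $Y_S$.

**Case $m\le n$.** Here $k\le160c_0\sqrt P$. Let $Y_S$ count the matchings that have an edge inside $S$. It is a sum of $m$ independent indicators, each with mean at most $k^2/P\le(160c_0)^2$.

**Case $m>n$.** Here $q\le c_0\sqrt{mnP}$. Call a matching *heavy* once more than $P/4$ of its edges have been revealed. At most $4q/P\le4c_0m\le m/40$ matchings become heavy.

Let $Y_S$ count the queries that reveal a new edge inside $S$ from a matching that is not yet heavy. In a query that reveals a new edge of such a matching, the partner is uniform among at least $P/2-1\ge P/4$ points, given the past. Each query thus contributes to $Y_S$ with conditional probability at most $4k/P$. These bounds sum to $4qk/P\le640c_0^2m$.

**Union bound.** In both cases, $Y_S$ is a sum of indicators whose conditional means have deterministic upper bounds. For small $c_0$, these bounds total at most $m/400$. Since $1+(e-1)p\le e^{2p}$, we get $\mathbb E\,e^{Y_S}\le e^{m/200}$, and so $\Pr[Y_S\ge m/40]\le e^{-m/50}$.

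Except with probability $e^{-m/100}\le0.05$, all the counts $Y_S$ are therefore below $m/40$. Take $S$ to be the resolved set. Every exposed constraint contributes to $Y_S$ or, in the second case, is heavy. ∎

*Proof of Theorem 5.1(2).* A solver distinguishes $\mathcal D_1$ from $\mathcal D_0$ with advantage at least $1/3-0.01$. Suppose its query count is as in Lemma 5.4. Under $\mathcal D_0$, the index $J$ is independent of the run, so it is exposed with probability at most $0.1+1/20=0.15$. This contradicts Lemma 5.3. Combining the resulting bound with $\Omega(m)$ from part 1 proves the claim. ∎

## 6 The Quantum Lower Bound for Cubic Couplings

**Theorem 6.1.** *There is an absolute constant $C$ such that, for $d\ge3$, $s\ge6$, $\varepsilon\le1/200$ and $K\ge Cm^5$, solving coupled programs takes $\Omega(\sqrt{mn})$ quantum queries. This holds even if all $A_{j,i}$ are diagonal and the polynomials $\phi_j$ are known in advance.*

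By Theorem 5.1(1), we may assume that $m$ is large.

### 6.1 Expanding Partitions and Their Closures

In this section $M_1,\dots,M_m$ are partitions of $[P]$ into triples. An *edge of color $j$* is a pair $(j,e)$ with $e\in M_j$. For a set $\mathcal J$ of edges, $\Gamma(\mathcal J)$ is the set of points they cover.

**Lemma 6.2.** *If $P/m^5$ exceeds a large constant, there are partitions with $|\Gamma(\mathcal J)|\ge\frac74|\mathcal J|$ whenever $|\mathcal J|\le m$.*

*Proof.* Choose the partitions independently and uniformly. A violating set of $\ell\le m$ edges lies inside a set of $\lfloor7\ell/4\rfloor$ points. There are at most $(eP/\ell)^{7\ell/4}$ such point sets. Each contains at most $m\ell^3$ potential edges, so it offers at most $(em\ell^2)^\ell$ choices of $\ell$ edges.

Given that fewer than $m$ specified edges are present, another specified edge is present with probability at most $\binom{P-3m}2^{-1}\le16/P^2$. The total failure probability is thus at most

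$$
\sum_{\ell=1}^m\bigl(16e^{11/4}\,m\,(\ell/P)^{1/4}\bigr)^\ell\le\sum_{\ell\ge1}3^{-\ell}<1 .\qquad∎
$$

Fix such partitions. We want to track the edges that meet a set $S$ in two or more points. Adding one point to $S$ can create up to $|S|$ such edges, which is too many for a tight hybrid argument. We instead track a larger family that changes slowly.

**Lemma 6.3 (Stable closure).** *For $\theta\in[1,3/2]$ and $S\subseteq[P]$ with $|S|\le m/8$, there are edge sets $\mathcal C_\theta(S)$ with the following properties.*

1. *$\mathcal C_\theta(\varnothing)=\varnothing$, and $\mathcal C_\theta(S)$ contains every edge that has at least two points in $S$.*
2. *If $S'=S\cup\{a\}$ has size at most $m/8$, then $\mathcal C_\theta(S)\subseteq\mathcal C_\theta(S')$. For uniformly random $\theta$, $\ \mathbb E_\theta|\mathcal C_\theta(S')\setminus\mathcal C_\theta(S)|\le2$.*

*Proof.* Over edge sets of size at most $m$, maximize

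$$
\Phi_{S,\theta}(\mathcal J)=\theta|\mathcal J|-|\Gamma(\mathcal J)\setminus S| .
$$

The empty set has value $0$, and expansion gives $\Phi_{S,\theta}(\mathcal J)\le|S|-|\mathcal J|/4$. Every maximizer therefore has size at most $4|S|\le m/2$. In particular, all unions formed below have size at most $m$.

Coverage functions are submodular, so $\Phi_{S,\theta}$ is supermodular, and the union of two maximizers is a maximizer. Let $\mathcal C_\theta(S)$ be the largest maximizer. It is empty when $S$ is. Adding an edge with at least two points in $S$ changes the value by at least $\theta-1\ge0$, so every such edge is already included. This proves part 1.

For part 2, fix $\theta$ and put $\mathcal J=\mathcal C_\theta(S)$ and $\mathcal J'=\mathcal C_\theta(S')$. The difference $\Phi_{S'}-\Phi_S$ is a monotone set function with values in $\{0,1\}$. By supermodularity and this monotonicity,

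$$
\Phi_{S'}(\mathcal J\cup\mathcal J')-\Phi_{S'}(\mathcal J')\ \ge\ \Phi_{S'}(\mathcal J)-\Phi_{S'}(\mathcal J\cap\mathcal J')\ \ge\ \Phi_S(\mathcal J)-\Phi_S(\mathcal J\cap\mathcal J')\ \ge\ 0 .
$$

So $\mathcal J\cup\mathcal J'$ maximizes $\Phi_{S'}$, and hence $\mathcal J\subseteq\mathcal J'$.

Finally, $\Psi_S(\theta)=\max_{\mathcal J}\Phi_{S,\theta}(\mathcal J)$ is continuous and piecewise linear. Its derivative is $|\mathcal C_\theta(S)|$ away from finitely many points. Since $0\le\Psi_{S'}-\Psi_S\le1$,

$$
\int_1^{3/2}\bigl(|\mathcal C_\theta(S')|-|\mathcal C_\theta(S)|\bigr)\,d\theta=\bigl[\Psi_{S'}-\Psi_S\bigr]_1^{3/2}\le1 .
$$

The interval has length $1/2$, which gives the claim. ∎

### 6.2 A Hybrid Argument on Fourier Coefficients

Write $x_S=\prod_{a\in S}x_a$. Define a partial function $f$ on $\{\pm1\}^P$ as follows.

- $f(x)=1$ if, for some $j$, $x_e=1$ for every $e\in M_j$.
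- $f(x)=0$ if $\sum_{e\in M_j}x_e\le P/6$ for every $j$.

**Lemma 6.4.** $\mathsf Q(f)=\Omega(\sqrt m)$.

*Proof.* Let $\nu_0$ be the uniform distribution. Let $\nu_j$ be uniform subject to $x_e=1$ for all $e\in M_j$. By Hoeffding's inequality, $f=0$ with probability at least $1-me^{-P/24}\ge0.99$ under $\nu_0$. A correct algorithm therefore accepts with probability $p_0\le0.35$ under $\nu_0$, and with probability $p_j\ge2/3$ under each $\nu_j$.

Suppose the algorithm makes $q\le m/8$ queries. A query applies $\mathcal O=\sum_{a=0}^Px_aE_a$, where $x_0=1$ and the $E_a$ are orthogonal projectors summing to the identity. The state after $t$ queries has an expansion

$$
\psi_t(x)=\sum_{|S|\le t}x_S\,\widehat\psi_t(S),\qquad\sum_S\|\widehat\psi_t(S)\|^2=1 .
$$

Write $S^a=S\triangle\{a\}$ for $a\ge1$, and $S^0=S$.

**Clean sets.** Fix $j\ge1$ and $\theta$. Call $S$ *clean* if $\mathcal C_\theta(S)$ has no edge of color $j$. A clean set meets each triple of $M_j$ at most once. The symmetric difference of two distinct clean sets is nonempty and contains no whole triple of $M_j$. Hence the characters $x_S$ of clean sets are orthonormal under both $\nu_0$ and $\nu_j$.

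Let $\Pi$ delete the terms of an expansion whose sets are not clean. For $\nu\in\{\nu_0,\nu_j\}$, write $\|\psi\|_\nu^2=\mathbb E_{x\sim\nu}\|\psi(x)\|^2$.

**One query.** Comparing terms gives

$$
\Pi\mathcal O\psi_t-\mathcal O\Pi\psi_t
=\sum_{\substack{S\text{ not clean}\\S^a\text{ clean}}}x_{S^a}E_a\widehat\psi_t(S)\;-\;\mathcal O\sum_{\substack{S\text{ clean}\\S^a\text{ not clean}}}x_SE_a\widehat\psi_t(S).
$$

Within each sum, the terms are orthogonal under $\nu$. Terms with different $a$ are separated by the projectors, and terms with the same $a$ carry distinct clean characters. Also, $\mathcal O$ is unitary for every $x$. The left side therefore has $\nu$-norm at most $2\delta_t$, where

$$
\delta_t^2=\sum_{(a,S):\ \text{exactly one of }S,\,S^a\text{ is clean}}\|E_a\widehat\psi_t(S)\|^2 .
$$

**All queries.** The empty set is clean, and input-independent unitaries commute with $\Pi$. By induction, $\|\psi_q-\Pi\psi_q\|_\nu\le2\sum_{t<q}\delta_t$ for both distributions. The accepting component of $\Pi\psi_q$ contains only clean characters, so it has the same norm under both. Thus

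$$
\frac15<\sqrt{p_j}-\sqrt{p_0}\le4\sum_{t<q}\delta_t .
$$

Now choose $j$ and $\theta$ uniformly. The coefficients $\widehat\psi_t(S)$ depend on neither. By Lemma 6.3(2), for each fixed $(a,S)$, the probability that exactly one of $S$ and $S^a$ is clean is at most $2/m$. Hence $\mathbb E\,\delta_t^2\le2/m$, and $1/5\le4q\sqrt{2/m}$. ∎

### 6.3 Proof of Theorem 6.1

Use the encoding of Section 5.1 with

$$
F_j(\sigma)=\frac12\sum_{\{a,a',a''\}\in M_j}\bigl(\sigma_a\sigma_{a'}\sigma_{a''}+\sigma_a^2+\sigma_{a'}^2+\sigma_{a''}^2\bigr),\qquad b_j=\frac7{24}.
$$

On $[-1,1]^P$, the Hessian of each summand is diagonally dominant, so $F_j$ is convex. Its partial derivatives are at most $3/2$ in magnitude. Expanded in the variables $u$, it satisfies Definition 2.1 with $d=3$ and $s=6$. Moreover,

$$
\frac{F_j(x)}K=\frac14+\frac1{4P}\sum_{e\in M_j}x_e .
$$

By Lemma 5.2, $f(x)=0$ implies $\operatorname{val}=0$. If $f(x)=1$, then $\Delta=1/24$ and $\operatorname{val}\ge1/72$.

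The hidden data for index $a$ form a string of $2(n-1)$ bits with exactly one marked position. Let $f'$ report which half of the string contains that position, which determines $x_a$. The hybrid argument for search [BBBV97] gives $\mathsf Q(f')=\Omega(\sqrt n)$. Indeed, each half has a position whose marking moves the final state of a $q$-query algorithm by only $O(q/\sqrt n)$ from its state on the unmarked string.

Each query to the program can be simulated with $O(1)$ queries to these strings. A solver therefore computes $f\circ f'$. By Fact 2.7 and Lemma 6.4, it makes $\Omega(\sqrt{mn})$ queries. ∎
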